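\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand*{\vm}[1]{\boldsymbol{#1}}
\newcommand*{\trans}{^{\top}}
\newcommand*{\xN}{\vm x_{\mathcal N_i}}
\newcommand*{\Act}{\mathcal A}
\newcommand*{\Ina}{\mathcal I}
\newcommand*{\Ball}{\mathcal B}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Convergence Proof for Sensitivity-Based Distributed Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Pierer von Esch, V\"olz, and Graichen for sensitivity-based distributed programming (SBDP). The theorem states that SBDP converges locally for non-convex nonlinear programs, linearly if its iteration matrix has norm less than one and quadratically if this matrix vanishes. We apply the contraction principle on the ball around the solution whose radius is the current error. The inequality that makes this ball invariant is already the convergence estimate, so the existence of the next iterate and both rates are obtained together. No sensitivity theorem, implicit function theorem, or smoothness of the solution map is used.
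\end{abstract}

\section{Introduction}
In distributed predictive control and in the operation of power grids, one nonlinear program (NLP) is shared by agents that communicate over a network. Methods such as ADMM~\cite{Boyd} and ALADIN~\cite{Houska} typically coordinate the agents through copies of the shared variables. In sensitivity-based methods, each agent optimizes only its own variables and adds to its cost a linear term that describes its effect on the neighbors. Scheu and Marquardt~\cite{Scheu} analyzed this idea for linear-quadratic problems. Pierer von Esch, V\"olz, and Graichen~\cite{SBDP} extended it to non-convex NLPs under the name sensitivity-based distributed programming (SBDP). Their main result \cite[Thm.~1]{SBDP} gives conditions for local linear and quadratic convergence.

Their proof has two stages. The first constructs the map $\vm\Phi$ from one iterate to the next and shows that it is smooth. It relies on Fiacco's sensitivity theorem \cite[Thm.~3.2.2]{Fiacco}, which in turn rests on the implicit function theorem and on second-order optimality theory. The second stage computes the Jacobian of $\vm\Phi$, shows that it is Lipschitz continuous, and integrates it to bound the error. This division into a perturbation result and an iteration argument is classical, see Ortega and Rheinboldt \cite[Ch.~10]{Ortega} and Robinson~\cite{Robinson}. Later work on SBDP keeps it: \cite{Plus} again invokes Fiacco's theorem, \cite{Async} invokes a counterpart for optimal control, and the overview~\cite{Overview} refers to~\cite{SBDP} for the proof. The shortest earlier route that we know of is to quote Fiacco's theorem and expand $\vm\Phi$ at the solution, which leaves nearly all the work inside the quoted theorem.

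This paper shows that one stage suffices. With the solution placed at the origin, the equation that defines the successor $\vm z$ of an iterate $\vm p$ can be written as
\begin{equation*}
\vm z=\vm J\vm p+\vm R(\vm z,\vm p)\,,
\end{equation*}
where $\vm J$ is the iteration matrix and $\vm R$ is of second order. If $\|\vm J\|<1$ and $\vm p$ is small, the right-hand side maps the ball $\|\vm z\|\le\|\vm p\|$ into a smaller ball. Its fixed point therefore comes with the desired error bound. In detail, we contribute the following:
\begin{itemize}
\item We prove \cite[Thm.~1]{SBDP} in full, including the existence, local uniqueness, and local optimality of the iterates. Apart from elementary calculus and linear algebra, only the contraction principle is used.
\item We express the constants through the Taylor remainder of an explicit function rather than through derivatives of $\vm\Phi$. Two hypotheses of~\cite{SBDP} on the central NLP are not needed.
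\end{itemize}
The tools are classical, and we claim only their arrangement. The fixed-point map is that of Goursat's proof of the implicit function theorem~\cite{Goursat}. Fixed-point arguments on balls that shrink with the error appear in Dontchev's analysis of Newton's method~\cite{Dontchev}. Lemma~\ref{lem:regular} is a textbook argument \cite[Lem.~16.1]{Nocedal}. Lemma~\ref{lem:reduction} uses the augmented Lagrangian of Hestenes~\cite{Hestenes} and the Finsler--Debreu lemma~\cite{Debreu}. Everything needed from these sources is proved below.

Sections~\ref{sec:problem} and~\ref{sec:method} recall the problem and the method. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes.

Notation: The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. For an index set $\mathcal S$, the symbol $[\cdot]_{\mathcal S}$ selects the corresponding components or rows. Jacobians have one row per function, and $\succ0$ means positive definite. The contraction principle states that a map of a non-empty closed subset of $\mathbb R^d$ into itself with Lipschitz constant less than one has a fixed point.

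\section{Problem Statement}
\label{sec:problem}
The setting is that of~\cite{SBDP}. The agents $i\in\mathcal V$ are the vertices of a finite undirected graph. Agent $i$ owns the variable $\vm x_i\in\mathbb R^{n_i}$, and $\xN$ collects the variables of its neighbors $j\in\mathcal N_i$, where $i\notin\mathcal N_i$. The central NLP is
\begin{equation}\label{eq:central}
\begin{aligned}
\min_{\vm x}\quad&\sum_{i\in\mathcal V}f_i(\vm x_i,\xN)\\
\text{s.t.}\quad&\vm g_i(\vm x_i,\xN)=\vm 0\,,\ \ \vm h_i(\vm x_i,\xN)\le\vm 0\,,\ \ i\in\mathcal V\,,
\end{aligned}
\end{equation}
with all functions of class $C^3$. Its Lagrangian is $L=\sum_iL_i$, where
\begin{equation*}
L_i:=f_i+\vm\lambda_i\trans\vm g_i+\vm\mu_i\trans\vm h_i\,.
\end{equation*}
We regard these as functions of the primal-dual vector $\vm p=(\vm x,\vm\lambda,\vm\mu)$. In~\cite{SBDP}, the components of $\vm p$ are sorted by agent, which changes no norm.

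\section{Distributed Sensitivity-Based Solution}
\label{sec:method}
Given the previous iterate $\vm p=\vm p^{q-1}$, agent $i$ solves the local NLP
\begin{equation}\label{eq:local}
\begin{aligned}
\min_{\vm y_i}\quad&f_i(\vm y_i,\xN)+\sum_{j\in\mathcal N_i}\nabla_{\vm x_i}L_j(\vm p)\trans(\vm y_i-\vm x_i)\\
\text{s.t.}\quad&\vm g_i(\vm y_i,\xN)=\vm 0\,,\quad\vm h_i(\vm y_i,\xN)\le\vm 0\,.
\end{aligned}
\end{equation}
Local minimizers of these problems and their multipliers form the next iterate $\vm p^q$. Algorithms~1 and~2 of~\cite{SBDP} are two communication schemes for this same iteration, so our analysis covers both. As in~\cite{SBDP}, the agents select the primal-dual solution near the reference point, see Remark~\ref{rem:branch}.

It is convenient to treat the problems~\eqref{eq:local} as one separable NLP in $\vm y=(\vm y_i)_{i\in\mathcal V}$. Let $\phi(\vm y,\vm p)$ be the sum of their costs. Let $\vm c(\vm y,\vm p)$ list all their constraint functions $c_k$, in the order of $(\vm\lambda,\vm\mu)$. With multipliers $\vm\nu$ and $\vm z:=(\vm y,\vm\nu)$, the Lagrangian of this NLP is
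\begin{equation*}
\ell(\vm z,\vm p):=\phi(\vm y,\vm p)+\vm\nu\trans\vm c(\vm y,\vm p)\,.
\end{equation*}
Throughout, $\vm p$ is the old iterate and $\vm z$ is a candidate for the new one.

\section{Algorithmic Analysis}
\label{sec:analysis}
We first reduce the local NLPs to a smooth equation. We then state the convergence theorem and compare its proof with the existing one.

\subsection{Central and local optimality conditions}
The Karush--Kuhn--Tucker (KKT) conditions of the local NLPs~\eqref{eq:local} are
\begin{equation}\label{eq:kkt}
\begin{aligned}
&\nabla_{\vm y}\ell=\vm 0\,,\qquad c_k=0\ \text{ for equalities }k\,,\\
&c_k\le0\,,\ \ \nu_k\ge0\,,\ \ \nu_kc_k=0\ \text{ for inequalities }k\,.
\end{aligned}
\end{equation}
Since $\vm x_i$ enters only $L_i$ and the $L_j$ with $j\in\mathcal N_i$, we have
\begin{equation*}
\nabla_{\vm y_i}\ell(\vm p,\vm p)=\nabla_{\vm x_i}L_i(\vm p)+\sum_{j\in\mathcal N_i}\nabla_{\vm x_i}L_j(\vm p)=\nabla_{\vm x_i}L(\vm p)\,.
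\end{equation*}
Hence, for $\vm z=\vm p$, conditions~\eqref{eq:kkt} are the KKT conditions of the central NLP~\eqref{eq:central}.

\begin{assumption}\label{ass:central}
The point $\vm p^*=(\vm x^*,\vm\lambda^*,\vm\mu^*)$ is a KKT point of~\eqref{eq:central} at which every active inequality has a positive multiplier.
\end{assumption}

Let $\vm H_i:=\nabla^2_{\vm x_i\vm x_i}L_i(\vm p^*)$. Let $\vm A_i$ be the Jacobian at $\vm x^*$, with respect to $\vm x_i$, of $\vm g_i$ and the active components of $\vm h_i$.

\begin{assumption}\label{ass:local}
Every agent $i\in\mathcal V$ satisfies
\begin{itemize}
\item[i)] the second-order sufficient condition (SOSC): $\vm H_i$ is positive definite on $\ker\vm A_i$,
\item[ii)] the linear independence constraint qualification (LICQ): $\vm A_i$ has full row rank.
\end{itemize}
\end{assumption}

These are Assumptions~1 and~2 of~\cite{SBDP}, except that we omit the SOSC and the LICQ for the central NLP.

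Let $\Act$ index the equalities and the inequalities active at $\vm x^*$, and let $\Ina$ index the other constraints. Put
\begin{equation*}
\vm H:=\nabla^2_{\vm y\vm y}\ell(\vm p^*,\vm p^*)\,,\qquad\vm A:=[\nabla_{\vm y}\vm c(\vm x^*,\vm p^*)]_{\Act}\,.
\end{equation*}
The sensitivity term in~\eqref{eq:local} is affine in $\vm y_i$, so $\vm H$ is block diagonal with blocks $\vm H_i$. Up to row order, $\vm A$ is block diagonal with blocks $\vm A_i$. Assumption~\ref{ass:local} therefore says that
\begin{equation}\label{eq:HA}
\vm H\succ0\ \text{ on }\ker\vm A\,,\qquad\vm A\ \text{ has full row rank}\,.
\end{equation}

We will replace~\eqref{eq:kkt} by the equation
\begin{equation}\label{eq:G}
\vm G(\vm z,\vm p):=\big(\nabla_{\vm y}\ell(\vm z,\vm p),\ [\vm c(\vm y,\vm p)]_{\Act},\ [\vm\nu]_{\Ina}\big)=\vm 0\,.
\end{equation}
The function $\vm G$ involves at most first derivatives of the data and is thus of class $C^2$. It vanishes at $(\vm p^*,\vm p^*)$ because $\vm p^*$ is a central KKT point. Its partial derivatives there are the square matrices
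\begin{equation*}
\vm M:=\nabla_{\vm z}\vm G(\vm p^*,\vm p^*)\,,\qquad\vm N:=\nabla_{\vm p}\vm G(\vm p^*,\vm p^*)\,.
\end{equation*}

\subsection{Local convergence}
Only one matrix has to be inverted in the proof.

\begin{lemma}\label{lem:regular}
Under Assumptions~\ref{ass:central} and~\ref{ass:local}, $\vm M$ is invertible.
\end{lemma}
\begin{IEEEproof}
If $(\vm s,\vm w)\in\ker\vm M$, then $[\vm w]_{\Ina}=\vm 0$, $\vm A\vm s=\vm 0$, and $\vm H\vm s+\vm A\trans[\vm w]_{\Act}=\vm 0$. Multiplying the last equation by $\vm s\trans$ gives $\vm s\trans\vm H\vm s=0$. By~\eqref{eq:HA}, first $\vm s=\vm 0$ and then $[\vm w]_{\Act}=\vm 0$.
\end{IEEEproof}

The next lemma shows that solving~\eqref{eq:G} near $\vm p^*$ solves the local NLPs. We write $\Ball_t$ for the \emph{closed} ball of radius $t\ge0$ around $\vm p^*$.

\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{ass:central} and~\ref{ass:local}, there is $r_0>0$ such that~\eqref{eq:kkt} and~\eqref{eq:G} are equivalent for $\vm z,\vm p\in\Ball_{r_0}$. When they hold, each $\vm y_i$ is a strict local minimizer of~\eqref{eq:local}.
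\end{lemma}
\begin{IEEEproof}
The open sets $\{\vm s:\vm s\trans\vm H\vm s+\rho\|\vm A\vm s\|^2>0\}$ grow with $\rho>0$ and cover the unit sphere by~\eqref{eq:HA}. By compactness, one of them covers it, so we can fix $\rho>0$ with $\vm H+\rho\vm A\trans\vm A\succ0$. This matrix is the Hessian of
\begin{equation*}
\psi(\vm v):=\phi(\vm v,\vm p)+\vm\nu\trans\vm c(\vm v,\vm p)+\tfrac\rho2\big\|[\vm c(\vm v,\vm p)]_{\Act}\big\|^2
\end{equation*}
at $\vm v=\vm x^*$ when $\vm z=\vm p=\vm p^*$. By continuity and Assumption~\ref{ass:central}, there is $r_0>0$ such that, for $\vm z,\vm p\in\Ball_{r_0}$ and $\|\vm v-\vm x^*\|\le2r_0$,
\begin{subequations}
\begin{align}
\nabla^2\psi(\vm v)&\succ0\,,\label{eq:convex}\\
c_k(\vm v,\vm p)&<0&&\text{for }k\in\Ina\,,\label{eq:inactive}\\
\tfrac\rho2|c_k(\vm v,\vm p)|&<\nu_k&&\text{for inequalities }k\in\Act\,.\label{eq:active}
\end{align}
\end{subequations}
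By~\eqref{eq:inactive} and~\eqref{eq:active} at $\vm v=\vm y$, the second line of~\eqref{eq:kkt} reduces to $\nu_k=0$ for $k\in\Ina$ and to $c_k=0$ for $k\in\Act$. This proves the equivalence.

Now let~\eqref{eq:G} hold, so that $\nabla\psi(\vm y)=\vm 0$ and $\psi(\vm y)=\phi(\vm y,\vm p)$. Let $\vm v$ be feasible for the local NLPs with $0<\|\vm v-\vm y\|\le r_0$. Then~\eqref{eq:active} gives
\begin{equation*}
\psi(\vm v)-\phi(\vm v,\vm p)=\sum_{k\in\Act}c_k(\vm v,\vm p)\big(\nu_k+\tfrac\rho2c_k(\vm v,\vm p)\big)\le0\,,
\end{equation*}
and the strict convexity~\eqref{eq:convex} gives $\psi(\vm v)>\psi(\vm y)$. Hence $\phi(\vm v,\vm p)>\phi(\vm y,\vm p)$. Varying only the $i$-th block of $\vm y$ proves the claim for agent $i$.
\end{IEEEproof}

By Lemma~\ref{lem:regular}, we may define the iteration matrix
\begin{equation}\label{eq:J}
\vm J:=-\vm M^{-1}\vm N\,.
\end{equation}
This is the matrix $\vm J(\vm p^*)$ of~\cite{SBDP}, which is defined there as the derivative at $\vm p^*$ of the branch $\vm\Phi$ of local KKT points with $\vm\Phi(\vm p^*)=\vm p^*$. Indeed, any such differentiable branch satisfies $\vm G(\vm\Phi(\vm p),\vm p)=\vm 0$ near $\vm p^*$ by Lemma~\ref{lem:reduction}, and the chain rule gives~\eqref{eq:J}. The following statement therefore contains \cite[Thm.~1]{SBDP}.

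\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:central} and~\ref{ass:local} hold and $\|\vm J\|<1$. Then there are $r,K>0$ and $C\in(0,1)$ with the following properties. For each $\vm p\in\Ball_r$, the local NLPs~\eqref{eq:local} have exactly one KKT point $\vm\Phi(\vm p)$ in $\Ball_r$, and its primal part consists of strict local minimizers. For each $\vm p^0\in\Ball_r$, the SBDP iterates $\vm p^q=\vm\Phi(\vm p^{q-1})$ converge to $\vm p^*$, and for all $q\ge1$:
\begin{itemize}
\item[i)] $\|\vm p^q-\vm p^*\|\le C\|\vm p^{q-1}-\vm p^*\|$,
\item[ii)] $\|\vm p^q-\vm p^*\|\le K\|\vm p^{q-1}-\vm p^*\|^2$ if $\|\vm J\|=0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The constants can be read off from $\vm G$. One may take $K$ from the remainder bounds~\eqref{eq:R} and any $r\in(0,r_0]$ for which $C=\|\vm J\|+Kr$ is less than one. In particular, $C$ can be made arbitrarily close to $\|\vm J\|$.

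\begin{remark}\label{rem:branch}
Some rule for selecting the local solution is necessary. For the unconstrained costs $f_i=(x_i^2-1)^2$, we have $\vm J=\vm 0$ at every minimizer, yet an agent could alternate between the solutions $\pm1$ forever. The selection in Theorem~\ref{th:main} can be made without knowing $\vm p^*$. If $\vm p\in\Ball_{r/3}$, then $\vm\Phi(\vm p)$ is within $2r/3$ of $\vm p$, and all other KKT points are farther away. Since the set of KKT points is a product over the agents, each agent may take the one nearest to its previous iterate, as in~\cite{Robinson}.
\end{remark}

\begin{example}
Consider the unconstrained two-agent problem of \cite[Sec.~VI-A]{SBDP}, with $f_i=x_i^2+x_j^2\sin x_i$ for $\{i,j\}=\{1,2\}$, at $\vm x^*=\vm 0$. Here $G_i=2y_i+x_j^2\cos y_i+2x_i\sin x_j$, so $\vm M=2\vm I$ and $\vm J=\vm 0$. The local costs are strictly convex for $\|\vm x\|\le1$, which allows $r_0=1$. The remainder in~\eqref{eq:T} is $R_i=-\frac12x_j^2\cos y_i-x_i\sin x_j$ and satisfies
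\begin{equation*}
\|\vm R\|\le\tfrac12\|\vm x\|^2+\sqrt2\,|x_1x_2|\,,\qquad\|\nabla_{\vm y}\vm R\|\le\tfrac12\|\vm x\|^2\,.
\end{equation*}
Thus~\eqref{eq:R} holds with $K=(1+\sqrt2)/2$, and SBDP converges quadratically whenever $\|\vm x^0\|<1/K\approx0.828$.
\end{example}

\subsection{Comparison with the existing proof}
When Fiacco's theorem and the implicit function theorem are written out, the proof in~\cite{SBDP} also contains an invertibility argument, an identification of the active set, and an existence argument for the KKT equations. It then needs four further steps:
\begin{itemize}
\item[a)] continuity and differentiability of $\vm\Phi$ near $\vm p^*$,
\item[b)] a formula for $\nabla\vm\Phi$ on a neighborhood and its Lipschitz continuity,
\item[c)] an expansion of $\vm\Phi$ that yields the error estimate,
\item[d)] persistence of the LICQ and of the SOSC on a moving tangent space, followed by the second-order sufficiency theorem.
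\end{itemize}
Steps a)--c) disappear here, because the existence argument itself gives the estimate. Step d) is replaced by the convexity of $\psi$, which is checked at the single point $\vm p^*$. In exchange, we do not obtain smoothness of $\vm\Phi$ on a neighborhood, or its existence for $\|\vm J\|\ge1$. Neither is part of the theorem.

\section{Conclusion}
\label{sec:conclusion}
The local convergence theorem for SBDP follows from one Taylor expansion of the local optimality conditions and the contraction principle. Choosing the current error as the radius turns the invariance of a ball into the linear and the quadratic estimate, and a convex lower bound on the local costs shows that the iterates are minimizers. It remains to be examined whether the analyses of the transformed and asynchronous variants~\cite{Plus,Async} can be shortened in the same way.

\appendix[Proof of Theorem~\ref{th:main}]
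Shift the coordinates of $\vm z$ and $\vm p$ so that $\vm p^*=\vm 0$. The solutions of~\eqref{eq:G} are the fixed points in $\vm z$ of
\begin{equation}\label{eq:T}
\vm T(\vm z,\vm p):=\vm z-\vm M^{-1}\vm G(\vm z,\vm p)=\vm J\vm p+\vm R(\vm z,\vm p)\,,
\end{equation}
where $\vm R(\vm z,\vm p):=-\vm M^{-1}\big(\vm G(\vm z,\vm p)-\vm M\vm z-\vm N\vm p\big)$. The function $\vm R$ is of class $C^2$ and vanishes at the origin together with its derivative. By Taylor's theorem, there is $K>0$ such that
\begin{equation}\label{eq:R}
\|\vm R(\vm z,\vm p)\|\le Kt^2\,,\qquad\|\nabla_{\vm z}\vm R(\vm z,\vm p)\|\le Kt
\end{equation}
whenever $0\le t\le r_0$ and $\vm z,\vm p\in\Ball_t$. Choose $r\in(0,r_0]$ with $C:=\|\vm J\|+Kr<1$.

Fix $\vm p\in\Ball_r$ and put $t:=\|\vm p\|$. By the second bound in~\eqref{eq:R}, $\vm T(\cdot,\vm p)$ has Lipschitz constant $Kr<1$ on $\Ball_r$, so it has at most one fixed point there. By the first bound,
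\begin{equation}\label{eq:key}
\|\vm T(\vm z,\vm p)\|\le\|\vm J\|t+Kt^2\le Ct\qquad\text{for all }\vm z\in\Ball_t\,.
\end{equation}
Hence $\vm T(\cdot,\vm p)$ is a contraction of $\Ball_t$ into itself and has a fixed point $\vm\Phi(\vm p)\in\Ball_t$. By Lemma~\ref{lem:reduction}, this is the only KKT point of the local NLPs in $\Ball_r$, and its primal part consists of strict local minimizers.

The iterates are thus well defined and stay in $\Ball_r$. For $\vm p=\vm p^{q-1}$ and $\vm z=\vm p^q$, inequality~\eqref{eq:key} reads
\begin{equation*}
\|\vm p^q\|\le\|\vm J\|\,\|\vm p^{q-1}\|+K\|\vm p^{q-1}\|^2\le C\|\vm p^{q-1}\|\,.
\end{equation*}
This gives i), ii), and $\|\vm p^q\|\le C^q\|\vm p^0\|\to0$. \hfill$\blacksquare$

\end{document}
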